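# SEX AND THE MONEY PUMP

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask whether a sexual haploid population in a constant environment must eventually grow at least as fast as a genotype picked at random, and we find the exact worst case for every recombination scheme. With two loci, sex never falls behind. With two parents and $\ell\ge3$ loci, the worst-case ratio of the two growth rates is exactly the probability that an offspring is non-recombinant, which is $2^{1-\ell}$ under free recombination. Almost every genotype can be nearly optimal while the population, started from the uniform distribution, fixes one that is nearly the worst. The mechanism is a money pump: different loci put different prices on the same gene interaction, so a succession of selective sweeps can run steadily downhill. The loss survives small changes in the viabilities and occurs in finite populations. From suitable initial allele frequencies, two alleles per locus suffice to attain the optimal exponent.

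**Keywords:** Evolution, Recombination, Epistasis, Growth Rates

## 1. INTRODUCTION

Imagine an investor who opens with an equal stake in every stock and then hands the account to a manager. Prices follow the same trends year after year, and the manager always moves money towards whatever has just done well. The investor cannot insist that the manager find the best stock. She might reasonably insist on doing as well as a stock drawn from a hat.

Edhan, Hellman, and Sherill-Rofe (2015), henceforth EHS, cast sexual reproduction as such a manager, with genotypes as stocks. They say that the genotype favoured by sex *beats the market* if its logarithmic growth rate exceeds that of a uniformly random genotype in expectation. This is a hypothesis of their Theorem 6, which gives sex an absolute advantage, and their Example 1 argues that it holds in generic constant environments. We ask how much sex actually guarantees against the market.

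If the population is forced back to linkage equilibrium in every generation, as in the approximation of Chastain et al. (2014), mean viability never falls and the question is trivial (Baum and Eagon (1967); see also Novak and Barton (2017)). The exact dynamic leaves linkage equilibrium, although it retains a no-regret interpretation (Meir and Parkes (2015)). That recombination can lower mean fitness has been known since Moran (1964). Later work on haploids has concentrated on whether variation is eventually lost; see Pontz and Feldman (2020) and Edhan, Hellman, and Nehama (2021). Most recently, Weissman (2026) found stable polymorphisms, cycles and chaos with three loci, so that no general Lyapunov function exists. He also reports an independent discrete-time example of Shen and Feldman.

Those results concern whether a population settles on one genotype. In our examples it does settle, and the issue is how bad that genotype can be. One obvious protection remains: an offspring escapes recombination with some probability $c$, so the population grows at least $c$ times as fast as the best genotype.

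Our main result, Theorem 2, is that with three or more loci there is no other protection, even against the *average* genotype. The population can descend through the entire range of viabilities that the obvious bound leaves open. In particular, the conclusion of Example 1 of EHS fails for every $\ell\ge3$. Theorem 1 identifies the only exceptions, which include all two-locus models. Theorem 3 obtains a loss with the optimal exponent using two alleles per locus. Deterioration is familiar when fitness is frequency-dependent (Matsuda and Abrams (1994)), but here every genotype has a fixed viability, and the descent needs neither drift nor mutation.

The mechanism resembles the money pump of decision theory (Davidson, McKinsey, and Suppes (1955)). Two partners trade on a joint account. One will pay three dollars for a certain asset. The other, who sees only part of its dividends, will sell it for two. Each trade is sensible for the partner who makes it, and a patient dealer empties the account. In our construction the partners are loci, and the asset is an interaction between genes.

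## 2. PRELIMINARIES

**2.1. Genotypes and Recombination.** There are $\ell\ge2$ loci, indexed by $I=\{1,\dots,\ell\}$, with finite allele sets $L_j$. The genotype space is $\Gamma=\prod_jL_j$, and a *landscape* is a function $v:\Gamma\to(0,1]$. A *state* is a distribution $p$ on $\Gamma$, with marginals $p_B$ for $B\subseteq I$.

A *recombination scheme* is a distribution $r$ on the partitions of $I$. Each block is inherited from an independently drawn parent. The zygote frequencies, mean viability and next adult state are

$$\tilde p=\sum_{\mathcal P}r(\mathcal P)\bigotimes_{B\in\mathcal P}p_B,\qquad \bar v=\sum_g v_g\tilde p_g,\qquad (Tp)_g=\frac{v_g\tilde p_g}{\bar v}.\tag{1}$$

We write $p^{t+1}=Tp^t$ and take $p^1$ strictly positive.

Let $c(U)$ be the probability that $U\subseteq I$ lies within one block, and put $c=c(I)$. Loci that are never separated can be merged, so we assume $c(\{i,j\})<1$ for $i\neq j$. The model of EHS is *free recombination*, in which each locus independently chooses one of two parents. There $c(U)=2^{1-|U|}$.

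**Definition 1.** A scheme is *all-or-nothing* if it uses only the partition $\{I\}$ and the partition into singletons. Otherwise it is *partial*. ♦

Every two-locus scheme is all-or-nothing. Every two-parent scheme with $\ell\ge3$ is partial.

Write $D(g,h)$ for the set of loci at which $g$ and $h$ differ. Call $g^*$ *stable* if $c(D(g,g^*))v_g<v_{g^*}$ for all $g\ne g^*$. By Lemma 3 in the Appendix, a stable genotype attracts nearby states exponentially fast.

**2.2. The Market.** We omit the fecundity factor common to all genotypes.

**Definition 2.** The *long-run growth rate* and the *market rate* are

$$G=\liminf_{\tau\to\infty}\Big(\prod_{t=1}^{\tau}\bar v^t\Big)^{1/\tau},\qquad M=\exp\sum_g p_g^1\ln v_g .$$

The *guarantee* $\kappa$ of a scheme is the infimum of $G/M$ over all allele sets and landscapes, with $p^1$ uniform. ♦

If the population converges to a stable genotype, that genotype consists of the alleles with the greatest cumulative portfolio growth. Beating the market in the sense of EHS then means $G>M$.

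The following bound is classical in substance (compare Crow and Kimura (1965)).

**Proposition 1.** *For every scheme, $G\ge c\max_g v_g$. Hence $\kappa\ge c$.*

## 3. ALL-OR-NOTHING RECOMBINATION

Let $p^\circ$ be the product of the one-locus marginals of $p$. An all-or-nothing scheme has $\tilde p=cp+(1-c)p^\circ$, a discrete-time counterpart of a model of Neher and Shraiman (2009). For positive $p$ and $\Lambda>c\max v$, put

$$\Phi_\Lambda(p)=\sum_g p_g\ln\frac{p_g\,(\Lambda-cv_g)}{p_g^\circ\,(1-c)v_g}.$$

As a function of $\Lambda$, this increases strictly from $-\infty$ to $+\infty$.

**Definition 3.** The *internal rate of return* $\Lambda(p)$ is the root of $\Phi_\Lambda(p)=0$. ♦

**Theorem 1.** *Under an all-or-nothing scheme, $\Lambda(p^t)$ is non-decreasing, and $\bar v^t$ converges to its limit. If $p^1$ is a product distribution, then*

$$G\ \ge\ \bar v^1+c\,\frac{\operatorname{Var}_{p^1}(v)}{\bar v^1}\ \ge\ M .$$

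This is a long-run analogue of Fisher's fundamental theorem. It uses the total variance in viability and allows selection of any strength.

## 4. A MONEY PUMP

**4.1. Labels, Signs and Assets.** Give every allele a *label*. At each of the first $k$ loci, let each label come in two versions, with *signs* $+1$ and $-1$. A genotype is then a pair $(y,\sigma)$, where $y$ is a vector of labels and $\sigma\in\{\pm1\}^k$. A state or landscape is *symmetric* if it is invariant under $\sigma\mapsto-\sigma$. Symmetric landscapes preserve symmetric states.

We treat two cases together.

* **Case A.** The scheme is partial and $k=2$. The loci are numbered so that, with positive probability, some block contains 1 and 2 but not 3.
* **Case B.** Recombination is free and $k=3$. Each of the first three loci has only one label.

Put $\gamma=c(\{1,2\})\in(0,1)$ and $\alpha_j=c(\{1,2,j\})$. In Case A, $\alpha_1=\gamma>\alpha_3$. In Case B, $\gamma=1/2$ and $\alpha_j=1/4$ for $j>3$.

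Let $\pi$ be the uniform distribution on sign vectors, and $\mathbb E$ its expectation.

**Definition 4.** An *asset* is a function $w(\sigma)=w(-\sigma)$, close to the constant function $\mathbf 1$, such that

$$H(w):=\mathbb E\,\frac{(1-\gamma)w}{1-\gamma w}=1 .$$

A label vector $y$ holds the *position* $(\lambda,w)$ if $v(y,\sigma)=\lambda w(\sigma)$. ♦

Near $\mathbf 1$ the assets form a smooth manifold of dimension $2^{k-1}-1$. We work in a sufficiently small ball $\mathcal A$ of this manifold. The sign distribution $q_w=\pi(1-\gamma)w/(1-\gamma w)$ satisfies

$$q_w=w\,\big(\gamma q_w+(1-\gamma)\pi\big).\tag{2}$$

As (3) below shows, a population with a single label vector and sign distribution $q_w$ is therefore at equilibrium, with mean viability $\lambda$. This equilibrium has the form of Kingman's (1978) mutation–selection balance.

**4.2. The Price of an Asset.** Consider a symmetric population with just two label vectors. Suppose that they differ only at locus $j$ and hold positions $(\lambda_0,w_0)$ and $(\lambda_1,w_1)$. Let $z$ be the frequency of the second, let $q_0,q_1$ be their conditional sign distributions, and put $\alpha=\alpha_j$. We verify in the Appendix that (1) becomes

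$$\begin{gathered}m=(\gamma-\alpha)\big((1-z)q_0+zq_1\big)+(1-\gamma)\pi,\qquad f_i=\langle w_i,\alpha q_i+m\rangle,\\ q_i'=\frac{w_i(\alpha q_i+m)}{f_i},\qquad z'=\frac{z\lambda_1f_1}{(1-z)\lambda_0f_0+z\lambda_1f_1}.\end{gathered}\tag{3}$$

**Definition 5.** The step $(\lambda_0,w_0)\to(\lambda_1,w_1)$ is a *sweep at locus $j$* if $\prod_{t\le\tau}\lambda_1f_1^t/(\lambda_0f_0^t)$ grows exponentially in $\tau$ along every orbit of (3), including those with $z=0$ or $z=1$. ♦

In a sweep, the new label takes over from any positive frequency. The price that a locus will pay for a small change $h$ in the asset is given by the one-form

$$\omega_\alpha(w)[h]=\frac1{Z_\alpha(w)}\,\mathbb E\frac{h}{(1-\gamma w)(1-\alpha w)},\qquad Z_\alpha(w)=\mathbb E\frac{w}{(1-\gamma w)(1-\alpha w)} .$$

**Lemma 1.** *There is a constant $C$ such that, for $w_0,w_1\in\mathcal A$, the step is a sweep at locus $j$ whenever*

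$$\ln(\lambda_1/\lambda_0)>-\omega_{\alpha_j}(w_0)[w_1-w_0]+C|w_1-w_0|^2 .$$

**Example.** Take free recombination in Case A, with viabilities $a(1+s\sigma_1\sigma_2)$ and $s$ small. To second order, $\ln\lambda=\ln a+s^2$. Alleles at locus 1 will give up $s^2$ in $\ln a$ to acquire the interaction. Alleles at locus 3, acting in small steps, will part with it for only $\frac23s^2$, because recombination passes some of the favourable sign pairs that they accumulate to their rivals. A round trip costs the population $s^2/3$. ♦

The labels are thus modifiers of epistasis, of the kind studied by Liberman, Puniyani, and Feldman (2007). What we exploit is that their prices are inconsistent around a closed loop.

**Lemma 2 (the pump).** *For every $\delta>0$ there are positions $(\lambda_i,w_i)$, $0\le i\le P$, such that:*

1. *$w_0=w_{P-1}=w_P=\mathbf 1$, $\lambda_0=1$ and $\lambda_P<1$;*
2. *all the numbers $\lambda_i$ and $\lambda_iw_i(\sigma)$ lie in $(e^{-\delta},e^{\delta})$;*
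3. *in Case A, $\ell$ divides $P$ and step $i$ is a sweep at the locus $j\equiv i\pmod\ell$; in Case B, every step is a sweep at every locus $j>3$.*

Multiplying all the $\lambda_i$ by a constant preserves sweeps, so copies of the pump can be run one after another.

**4.3. Chains of Sweeps.** The model has no mutation, and all alleles are present from the outset. We must therefore ensure that each one waits for its turn.

**Definition 6.** A *chain* in a symmetric landscape $v:\Gamma\to(0,1)$ is a sequence of distinct label vectors $x_0,\dots,x_N$ holding positions $(\lambda_n,w_n)$, with $w_{N-1}=w_N=\mathbf 1$, that satisfies two conditions. First, consecutive vectors differ at one locus, and the step between them is a sweep at that locus. Second, for every $n$,

$$c(D(y,x_n))\max_\sigma v(y,\sigma)<\lambda_n\qquad\text{for all }y\notin\{x_{n-1},x_n,x_{n+1}\}.\tag{4}$$

We write $E_n$ for the equilibrium with labels $x_n$ and sign distribution $q_{w_n}$. ♦

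**Proposition 2.** *Given a chain, let $p^1$ be any positive symmetric state sufficiently close to $E_0$. Every neighbourhood of $v$ contains a non-empty open set of landscapes, not required to be symmetric, under which $g^*=(x_N,+\cdots+)$ is stable and the orbit of $p^1$ converges to $g^*$.*

## 5. LOSING TO THE MARKET

**5.1. The Exact Guarantee.**

**Theorem 2.** *Fix a partial scheme, $\theta\in(c,1)$ and $\varepsilon\in(0,1)$. There are a genotype space $\Gamma$ and a non-empty open set of landscapes $v:\Gamma\to(\theta,1)$ for each of which:*

1. *more than a fraction $1-\varepsilon$ of all genotypes have viability above $1-\varepsilon$;*
2. *the population started from the uniform distribution converges to a stable genotype with viability below $\theta+\varepsilon$.*

**Corollary 1.** *The guarantee is $\kappa=1$ for all-or-nothing schemes and $\kappa=c$ for all other schemes. Under free recombination,*

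$$\kappa=\begin{cases}1,&\ell=2,\\ 2^{1-\ell},&\ell\ge3.\end{cases}$$

The hypothesis of Example 1 of EHS is that the initial mixabilities at each locus are not all equal. This holds on a dense set of landscapes, so Theorem 2 supplies counterexamples. Their Theorem 6 assumes that sex beats the market, and is not contradicted.

Since $\theta$ may be close to 1, the descent from top to bottom also occurs under arbitrarily weak selection. This is consistent with the weak-selection theory of Nagylaki, Hofbauer, and Brunovský (1999), where the shape of the landscape is fixed before selection is weakened.

**5.2. Two Alleles per Locus.** Theorem 2 uses many alleles. If the initial allele frequencies may be unequal, two per locus are enough.

**Theorem 3.** *Assume free recombination and let $\varepsilon\in(0,1/2)$. For every sufficiently large $\ell$ there are a positive product distribution $p^1$ on $\{0,1\}^\ell$ and a non-empty open set of landscapes for which $M>1-\varepsilon$, while the population converges to a stable genotype with viability below $2^{-(1-\varepsilon)\ell}$.*

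By Proposition 1, the exponent is optimal.

**5.3. Finite Populations.** In a Wright–Fisher population of size $S$, the founders are drawn independently from $p^1$. Each later generation consists of $S$ independent draws from $Tp$, where $p$ is the current empirical state.

**Corollary 2.** *For each landscape in Theorems 2 and 3, the probability that the Wright–Fisher population fixes the stated genotype tends to 1 as $S\to\infty$.*

Splitting every allele into equally many identical copies enlarges $\Gamma$ without changing the viabilities experienced by the population. The loss therefore also occurs in the regime $S\ll|\Gamma|$ considered by EHS.

**5.4. Conclusion.** The selective success of each allele does not ensure that the population keeps pace with a random clone. It does so when recombination is all-or-nothing. Once two loci can be inherited together while parting from a third, the only guarantee is the one provided by offspring that escape recombination altogether.

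## 6. POSSIBLE DIRECTIONS FOR FURTHER RESEARCH

1. Determine the guarantee when there are two alleles per locus *and* the initial distribution is uniform. Theorems 2 and 3 each impose only one of these conditions.
2. Bound the number of alleles, the time and the population size needed for a given loss. Our proofs give no useful estimates, and our open sets may be very small.
3. Find natural classes of landscapes on which sex does beat the market. The results here concern the worst case.

## 7. APPENDIX

**7.1. Proofs for Sections 2 and 3.**

**Proof of Proposition 1.** By (1), $p_g^{t+1}\ge cv_gp_g^t/\bar v^t$. Since $p_g^{\tau+1}\le1$, we get $\prod_{t\le\tau}\bar v^t\ge(cv_g)^\tau p_g^1$. ■

**Proof of Theorem 1.** Fix a positive state $p$. Put $\Lambda=\Lambda(p)$, $p'=Tp$, $s=\bar v/\Lambda$, and

$$a_g=\frac{(1-c)v_gp^\circ_g}{\Lambda-cv_g},\qquad b_g=\frac{cv_g}{\Lambda}\in[0,1).$$

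Then $sp_g'=b_gp_g+(1-b_g)a_g$. The function $h_g(x)=x\ln(x/a_g)-x$, familiar from Horn and Jackson (1972), is convex with its minimum at $a_g$. Hence

$$\sum_gh_g(sp'_g)\le\sum_gh_g(p_g)=\Phi_\Lambda(p)-1=-1 .$$

The left side equals

$$s\Phi_\Lambda(p')+s\sum_gp_g'\ln\frac{(p')_g^\circ}{p_g^\circ}+s\ln s-s .$$

The middle sum is a sum of relative entropies of one-locus marginals, so it is non-negative. Therefore

$$s\,\Phi_\Lambda(p')\le-(s\ln s-s+1)\le0,\tag{5}$$

and $\Lambda(p')\ge\Lambda(p)$.

Next, $\Phi_{\max v}(p)\ge\sum_g p_g\ln(p_g/p_g^\circ)\ge0$. Thus $\Lambda_t=\Lambda(p^t)$ is at most $\max v$, and converges. Differentiating $\Phi$ in $\Lambda$ gives

$$-\Phi_{\Lambda_t}(p^{t+1})\le\frac{\Lambda_{t+1}-\Lambda_t}{\Lambda_1-c\max v}\longrightarrow0 .$$

The ratios $\bar v^t/\Lambda_t$ are bounded, so (5) forces them to tend to 1. In particular, $G\ge\Lambda_2$.

If $p^1$ is a product, then $p^2=vp^1/\bar v^1$. Replacing $(p^2)^\circ$ by $p^1$ can only increase the sum defining $\Phi$. By Jensen's inequality,

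$$0\le\sum_gp_g^2\ln\frac{\Lambda_2-cv_g}{(1-c)\bar v^1}\le\ln\frac{\Lambda_2-c\sum_gp_g^2v_g}{(1-c)\bar v^1}.$$

Finally, $\sum_gp_g^2v_g=\bar v^1+\operatorname{Var}_{p^1}(v)/\bar v^1$, and $\bar v^1\ge M$ by the inequality of arithmetic and geometric means. ■

**7.2. Proofs for Section 4.**

**Derivation of (3).** A symmetric distribution of at most three signs is determined by its pair correlations. Condition a zygote on carrying label $i$ at locus $j$, and consider a pair of sign loci.

* With probability $\alpha$, the pair comes from the same parent as locus $j$, and has its correlation under $q_i$.
* With probability $\gamma-\alpha$, it comes from one other parent, and has its correlation under $(1-z)q_0+zq_1$.
* Otherwise it is split between independent parents, and has correlation zero by symmetry.

The conditional sign distribution is therefore $\alpha q_i+m$. Recombination preserves $z$, and selection gives (3). ■

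**Proof of Lemma 1.** Put $d=|w_1-w_0|$ and $e=\max_i\|q_i-q_{w_0}\|_1$. As $w\to\mathbf 1$, the Lipschitz constant of $q\mapsto wq/\langle w,q\rangle$ on the simplex tends to 1. Since $\gamma<1$ and $\mathcal A$ is small, (2) and (3) give

$$e'\le\gamma'e+O(d)\tag{6}$$

for a constant $\gamma'<1$, uniformly in $z$. Hence $\limsup_te^t=O(d)$.

Let $u_i=1/(1-\alpha w_i)$, so that $\alpha u_iw_i=u_i-1$. By (3),

$$f_i\,\frac{\langle u_i,q_i'\rangle}{\langle u_i,q_i\rangle}=1+\frac{s_i}{\langle u_i,q_i\rangle},\qquad\text{where } s_i=\langle u_iw_i,m\rangle-1 .\tag{7}$$

Set $m^*=(\gamma-\alpha)q_{w_0}+(1-\gamma)\pi$. Then $m=m^*+O(e)$, and (2) gives $u_0w_0m^*=q_{w_0}$. Consequently

$$s_i=O(d+e),\qquad s_1-s_0=\langle u_0^2(w_1-w_0),m^*\rangle+O((d+e)^2).$$

Take logarithms in (7) and subtract. Up to a difference of bounded terms that telescopes in time, $\ln(f_1/f_0)$ equals

$$\frac{\langle u_0^2(w_1-w_0),m^*\rangle}{\langle u_0,q_{w_0}\rangle}+O((d+e)^2).$$

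The fraction is exactly $\omega_\alpha(w_0)[w_1-w_0]$. The lower limit of the time averages of $\ln(f_1/f_0)$ is thus at least this quantity minus $Cd^2$. ■

**Proof of Lemma 2.** We first find an arbitrarily short closed curve in $\mathcal A$, based at $\mathbf 1$, whose pieces are assigned to loci so that the total integral of the corresponding forms is positive. Write $\omega_\alpha=dF_\alpha/Z_\alpha$, where $F_\alpha(w)=\mathbb E\varphi(w)$ and $\varphi'(x)=1/((1-\gamma x)(1-\alpha x))$.

*Case A.* Here $\mathcal A$ is a curve. The form $\omega_{\alpha_1}=\omega_\gamma$ is proportional to $dH$, so it vanishes on $\mathcal A$. Every asset $w\neq\mathbf 1$ takes two distinct values, and $(1-\gamma x)/(1-\alpha_3x)$ is strictly monotone. Thus $dF_{\alpha_3}$ and $dH$ are independent at $w$, and $\omega_{\alpha_3}$ vanishes nowhere on $\mathcal A\setminus\{\mathbf 1\}$. Travel out along a short arc and back. Assign to locus 3 the direction in which $\omega_{\alpha_3}$ has positive integral, and assign the other direction to locus 1.

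*Case B.* Use the four values of $w$ as coordinates, with $\alpha=1/4$ and $\gamma=1/2$. Differentiate $H$, $F_\alpha$ and $Z_\alpha$ in a coordinate with value $x$, and multiply by $(1-\gamma x)^2(1-\alpha x)^2$. Up to constant factors, the results are

$$(1-\alpha x)^2,\qquad(1-\gamma x)(1-\alpha x),\qquad1-\alpha\gamma x^2 .$$

These form a basis of the quadratic polynomials: the first two are independent and vanish at $1/\alpha$, and the third does not vanish there. So $dH$, $dF_\alpha$ and $dZ_\alpha$ are independent wherever $w$ takes at least three distinct values. At such points, $d\omega_\alpha=-Z_\alpha^{-2}\,dZ_\alpha\wedge dF_\alpha$ is non-zero on $\mathcal A$.

These points accumulate at $\mathbf 1$, where the tangent space is $\{h:\mathbb Eh=0\}$. Stokes' theorem gives a small loop near $\mathbf 1$ with positive integral. Join it to $\mathbf 1$ by an arc traversed in both directions.

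*Discretisation.* In either case, subdivide the curve finely. Insert *idle* steps, in which $w$ does not change, so that the last step is idle. In Case A, insert enough of them that every non-idle step occurs at its assigned locus and $\ell$ divides $P$. Define

$$\ln(\lambda_{i+1}/\lambda_i)=-\omega(w_i)[w_{i+1}-w_i]+C|w_{i+1}-w_i|^2+\eta,$$

where $\omega$ is the form of the assigned locus and $\eta>0$. Every step is a sweep by Lemma 1. As first $\eta$ and then the mesh tend to zero, $\ln\lambda_P$ tends to minus the total integral. Property 2 holds if the curve is short enough. ■

The next lemma applies to any labelling, including the one in which every allele is its own label. We write $p(y)$ for the frequency of the label vector $y$.

**Lemma 3.** *Suppose that $c(D(y,x))\max v(y,\cdot)<\min v(x,\cdot)$ for all label vectors $y\ne x$. There are $K>1$, $\beta<1$ and $\varepsilon_0>0$ such that*

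$$V(p)=\sum_{y\ne x}K^{|D(y,x)|}p(y)$$

*satisfies $V(Tp)\le\beta V(p)$ whenever $V(p)\le\varepsilon_0$. The same constants work for all nearby landscapes.*

**Proof.** Let $y\ne x$ and $D=D(y,x)$. If a partition splits $D$, a zygote with labels $y$ needs two parents whose labels are not $x$. Otherwise, the parent supplying $D$ either has labels $y$ or differs from $x$ at more loci. Hence

$$\tilde p(y)\le c(D)p(y)+\sum_{|D(y',x)|>|D|}p(y')+(1-p(x))^2 .\tag{8}$$

Also $\bar v\ge(1-O(V))\min v(x,\cdot)$. It follows that $V(Tp)\le(\beta_0+O(1/K)+O_K(V))\,V(p)$ for some $\beta_0<1$, uniformly over nearby landscapes. Choose $K$ large and then $\varepsilon_0$ small. ■

In particular, convergence of a given orbit to a stable genotype is an open condition on the landscape, since the orbit enters $\{V<\varepsilon_0\}$ in finite time.

**Proof of Proposition 2.** The first two steps adapt the usual analysis of heteroclinic chains (see Hofbauer and Sigmund (1998)). They take place within the symmetric states.

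*Step 1: linearisation.* Near $E_n$, use as coordinates the conditional sign distribution $q$ of $x_n$ and the vectors $p(y,\cdot)$ for $y\neq x_n$. The states carrying only $x_n$ form an invariant set, on which $q$ contracts to $q_{w_n}$ by (6).

By the argument for (8), the Jacobian in the remaining coordinates is block triangular when ordered by $|D(y,x_n)|$. Its diagonal blocks $J_y$ are non-negative, with column sums at most $c(D(y,x_n))\max v(y,\cdot)/\lambda_n$. By (4), their spectral radii are below 1 unless $y=x_{n\pm1}$.

The two remaining blocks are positive matrices, whose iterates are described by (3) at $z=0$ and $z=1$. By Definition 5, $J_{x_{n+1}}$ has spectral radius above 1, and $J_{x_{n-1}}$ has spectral radius below 1. In particular, $E_N$ attracts a neighbourhood.

*Step 2: following the chain.* We show by backward induction that every positive state close enough to $E_n$ converges to $E_N$. Assume this for $n+1$.

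Let $e$ collect the coordinates with $y\notin\{x_n,x_{n+1}\}$. The set $e=0$ is invariant, because $x_n$ and $x_{n+1}$ differ at one locus. Thus $e'=A(p)e$ for a continuous matrix $A(p)$, and $A(E_n)$ has spectral radius below 1 by Step 1. For a suitable norm and small $\rho$, the quantity $\|e\|$ does not increase on

$$U=\{\|q-q_{w_n}\|_1\le\rho,\quad p(x_{n+1})\le\rho,\quad\|e\|\le\rho\}.$$

All terms in (1) are non-negative, so on $U$ we have, entry by entry,

$$(Tp)(x_{n+1},\cdot)\ge(1-O(\rho))\,J_{x_{n+1}}\,p(x_{n+1},\cdot).$$

For small $\rho$, every positive orbit therefore leaves $U$.

Suppose that there were positive states tending to $E_n$ whose orbits do not converge to $E_N$. On each orbit, take the last point before its first exit from $U$. A subsequence of these points converges to some $\hat p\in U$, and $e(\hat p)=0$.

If $\hat p(x_{n+1})=0$, then $T\hat p$ satisfies all three inequalities defining $U$ strictly, contradicting the exits. So $\hat p(x_{n+1})>0$, and the sweep gives $z\to1$ along the orbit of $\hat p$. The sign distribution of $x_{n+1}$ contracts towards $q_{w_{n+1}}$ up to errors $O(1-z)$, so $T^t\hat p\to E_{n+1}$.

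By continuity, one of the chosen orbits enters the neighbourhood of $E_{n+1}$ given by the induction hypothesis. It is still positive, so it converges to $E_N$. This is a contradiction.

*Step 3: fixing the signs.* Now fix $p^1$ near $E_0$, so that its orbit converges to $E_N$. The last sweep has $w_{N-1}=w_N=\mathbf 1$, so $\lambda_{N-1}<\lambda_N$. Together with (4), this shows that Lemma 3 applies at $x_N$.

Multiply $v_{g^*}$ by $1+\eta$, with $\eta>0$ small. Let $\mu_i$ be the frequency of the minus sign at locus $i$. While $V$ is small,

$$\mu_i'=\frac{\mu_i}{1+\eta\,\tilde p_{g^*}}+O(V).\tag{9}$$

Choose a large time $t_0$, and then $\eta$ small enough. By continuity, $\mu_i^{t_0}\le0.6$. By Lemma 3, the errors in (9) from $t_0$ onwards sum to less than $0.1$. Hence each plus sign has frequency at least $0.3$ from then on.

Zygotes with $\sigma_1=\sigma_2=+1$ then have frequency at least $0.09(1-\gamma)$, and selection multiplies this by at least $\min v$. If $k=3$, the next round of recombination joins this pair to an independently drawn third sign with probability $1/4$. Since $V\to0$, in both cases $\liminf_t\tilde p^t_{g^*}>0$. Now (9) gives $\mu_i\to0$, and the orbit converges to $g^*$.

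The genotype $g^*$ is stable. It is strictly fitter than the other genotypes with labels $x_N$. A genotype $g$ with labels $y\ne x_N$ satisfies $c(D(g,g^*))v_g\le c(D(y,x_N))v_g<\lambda_N$. The remark after Lemma 3 supplies the open set. ■

**7.3. Proofs for Section 5.**

**Proof of Theorem 2.** Work in Case A. Choose $\delta$ so small that

$$e^{-2\delta}>1-\varepsilon,\qquad\theta e^{4\delta}<\min(\theta+\varepsilon,\,e^{-2\delta}),\qquad e^{3\delta}\max_{i\ne j}c(\{i,j\})<1 .$$

Starting from $\lambda_0=e^{-2\delta}$, concatenate rescaled copies of the pump. Stop after the first copy that ends with $\lambda\le\theta e^{4\delta}$, and let $N$ be the total number of steps. All the $\lambda_n$ and $\lambda_nw_n(\sigma)$ lie in $(\theta e^{3\delta},e^{-\delta})$.

Give each locus the labels $0,\dots,N/\ell$. Let $x_0=(0,\dots,0)$, and obtain $x_n$ from $x_{n-1}$ by increasing the label at locus $j\equiv n\pmod\ell$ by one. Let $x_n$ hold the $n$th position, and give every other label vector viability $\theta e^\delta$.

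Condition (4) is immediate for label vectors off the path. On the path, $|D(x_m,x_n)|=\min(|m-n|,\ell)$, and there are two cases.

* If $2\le|m-n|<\ell$, the positions lie in the same or adjacent copies of the pump. Then $v(x_m,\sigma)/\lambda_n<e^{3\delta}$, and (4) follows from the choice of $\delta$.
* If $|m-n|\ge\ell$, the left side of (4) is at most $c<\theta<\lambda_n$.

So we have a chain.

Let $p^1$ be the product state with uniform signs in which, at every locus, label 0 has weight $R$ and each other label has weight 1. As the integer $R$ grows, $p^1\to E_0$. Fix $R$ so large that Proposition 2 applies and $p^1(x_0)>1-\varepsilon$. Choose a landscape supplied by that proposition, close enough to preserve the strict bounds in the theorem.

Finally, replace each allele labelled 0 by $R$ copies with identical effects on viability. Identifying the copies commutes with (1) and sends the uniform distribution to $p^1$. No allele of $g^*$ has been copied, so $g^*$ remains stable and the uniform population converges to it. More than a fraction $1-\varepsilon$ of the genotypes have labels $x_0$, and hence viability above $1-\varepsilon$. Both conclusions persist on a neighbourhood of this landscape, by Lemma 3. ■

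**Proof of Corollary 1.** For all-or-nothing schemes, Theorem 1 gives $\kappa\ge1$, and a flat landscape gives equality. For partial schemes, Theorem 2 gives

$$\kappa\le\frac{\theta+\varepsilon}{(1-\varepsilon)\,\theta^{\varepsilon}}.$$

Let $\varepsilon\to0$ and then $\theta\downarrow c$. Proposition 1 gives the reverse inequality. ■

**Proof of Theorem 3.** Work in Case B with $\delta=\varepsilon/10$. Form a *round* by concatenating pumps until their combined factor first falls below $2^{-(1-\varepsilon)}$, and then appending one idle sweep with a very small gain. A round has some fixed number $Q$ of steps, and multiplies $\lambda$ by $2^{-b}$, where $1-\varepsilon<b<1$. Within a round, all values of $\lambda$ and $\lambda w$ lie between $1/4$ and $2$ times the starting value of $\lambda$.

We lay the rounds along a helix in the cube, in the manner of the snake-in-the-box codes of Kautz (1958). Besides the three sign loci, take $W$ *clock* loci and $\ell-3-W$ *counter* loci, each with labels 0 and 1. Start from $x_0=0$ and $\lambda_0=e^{-2\delta}$, and run one round for each counter locus. The last step of a round flips that round's counter locus. All other steps flip the clock loci in cyclic order, continuing from round to round. Label vectors off the path receive viability $\frac12\min_n\lambda_n$.

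To check (4) on the path, let $d=|m-n|\ge2$.

* If $d\le W$, the intervening steps flip distinct loci, so $|D(x_m,x_n)|=d$. Each step changes $\ln\lambda$ by less than $2\delta$, and $w<e^{2\delta}$. Thus $v(x_m,\sigma)/\lambda_n<e^{2\delta(d+1)}<2^{d-1}$.
* If $d>W$, there are $h\ge W/Q-1$ intervening counter steps. Then $|D(x_m,x_n)|\ge h$ and $v(x_m,\sigma)/\lambda_n\le2^{bh+3}$. This is less than $2^{h-1}$ once $W$ is large enough, independently of $\ell$.

These bounds also show that the $x_n$ are distinct, so we have a chain. For large $\ell$,

$$\lambda_N<2^{-b(\ell-3-W)}<2^{-(1-\varepsilon)\ell}.$$

Take the product state with uniform signs in which each label 1 has a small positive frequency. As this frequency tends to zero, the state tends to $E_0$ and $M\to e^{-2\delta}>1-\varepsilon$. Proposition 2 completes the proof. ■

**Proof of Corollary 2.** Apply Lemma 3 at $g^*$, with every allele its own label. Given $\eta\in(0,1)$, choose $t_0$ at which the deterministic orbit has $V<\eta\varepsilon_0$. By the law of large numbers, the finite population satisfies the same inequality at $t_0$ with probability tending to 1.

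Since $V$ is linear, its conditional expectation in the next generation is $V(Tp)$. Stopped on exceeding $\varepsilon_0$, it is therefore a non-negative supermartingale, and it is stopped with probability at most $\eta$. Its expectation on the event of not yet being stopped decays geometrically. As $V\ge1/S$ until $g^*$ is fixed, the population fixes $g^*$ almost surely if it is never stopped. Let $S\to\infty$ and then $\eta\to0$. ■
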